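# How Far Does a Seed Travel? Sharp Tails for PFGM++ and Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Run with the exact field of its training set, PFGM++ sends almost every seed to a training point. We ask how far away that point can be, and how the answer depends on the augmented dimension $D$. For a Poisson training set in $\mathbb R^N$, $N\ge3$, we show that the sampler gives each training point a unit volume of seeds. We then determine the logarithm of the probability of travelling farther than $R$, up to constant factors, for every $D\in(0,\infty]$. For finite $D$ with $N+2D>5$, the probability is $\exp(-\Theta(R^{2N/(N+1)}))$, with an exponent that does not depend on $D$. There is a phase transition at $N+2D=5$. For diffusion models the probability is $\exp(-\Theta(R^N/(\log R)^{(N-1)/2}))$. Thus the limit $D\to\infty$ is singular, and even diffusion misses the best possible tail by an explicit logarithmic factor.

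## 1 Introduction

PFGM++ (Xu et al., 2023) places data in $\mathbb R^N$ as charges inside $\mathbb R^{N+D}$ and samples by descending along field lines. The family contains PFGM (Xu et al., 2022) at $D=1$, and its field converges to the diffusion field as $D\to\infty$. With exact fields, all members produce the same distribution. They differ in which seed produces which sample.

This assignment matters in practice. Diffusion models trained on disjoint data often turn the same seed into nearly the same image (Zhang et al., 2023; Kadkhodaie et al., 2024). Xu et al. (2023) show that $D$ controls robustness to errors in the network and the solver. We ask whether it also controls robustness to the randomness of the training set: **how likely is a seed to land far from where the population sampler would send it?**

We use the standard local model of a large sample, a Poisson process of unit intensity. The population sampler is then the identity, so the error is the distance from a seed to its output. One might expect the tail exponent of this distance to approach the diffusion exponent as $D$ grows. Instead it stays below $2$ for every finite $D$, and jumps to $N$ at $D=\infty$.

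The paper has four contributions. **(1)** We construct the sampler for an infinite training set and show that it divides space fairly (Sec 3.1). **(2)** We find the sharp tail for every real $D>0$, including the logarithmic correction at the phase transition (Sec 3.2). **(3)** We find the sharp tail for diffusion, and deduce the probability that retraining moves a sample by more than $R$ (Sec 4). **(4)** We explain these rates by one mechanism, a long empty tube along which the seed slides (Sec 5).

## 2 Background and Related Works

**PFGM++ and diffusion.** For $0<D<\infty$, let $\varphi$ be the probability density on $\mathbb R^N$ proportional to $(1+|z|^2)^{-(N+D)/2}$. For $D=\infty$, let $\varphi$ be the standard Gaussian density. Given a training set $\Pi$, put $z_y=(x-y)/r$ and

$$p_r(x)=\sum_{y\in\Pi}r^{-N}\varphi(z_y),\qquad j_r(x)=\sum_{y\in\Pi}r^{-N}z_y\varphi(z_y).$$

The sampler solves

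$$\frac{dx}{dr}=v(x,r):=\frac{j_r(x)}{p_r(x)}\tag{1}$$

from $r=\infty$ to $r=0$. For finite $D$ this is the field-line ODE of Xu et al. (2023). For $D=\infty$ it is the probability flow ODE with $r=\sigma$ (Song et al., 2021; Karras et al., 2022), a form of the heat flow transport of Kim and Milman (2012).

**Fair allocations.** A fair allocation assigns a set of unit volume to each point of a Poisson process, in a translation-equivariant way, so that the sets partition space up to a null set. The probability that the origin is assigned to a point farther than $R$ is always at least $e^{-CR^N}$, because the ball of radius $R$ may be empty. Markó and Timár (2016) attain this order for $N\ge3$ with a dyadic construction.

**Gravitational allocation.** The closest work is by Chatterjee, Peled, Peres and Romik (2010a,b). They allocate along the Newtonian field inside $\mathbb R^N$, with no augmented variable. Their distance tail is $\exp(-R^{g_N+o(1)})$, where $g_3=1$ and $g_N=N/(N-1)$ for $N\ge4$.

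We borrow three ideas from them: splitting a trajectory by the value of a potential (see also Nazarov, Sodin and Volberg, 2007), planting an empty tube, and suppressing background fluctuations by matching moments. The new feature is that the speed at which $r$ decreases depends on the nearby data. This makes their thin, heavily charged "wormholes" too costly and leads to different exponents.

**Reproducibility.** Wang, Zavatone-Veth and Pehlevan (2026) analyze consistency across training sets for linear diffusion models. Bozorgnia (2026) studies the partition induced by the probability flow ODE for finitely many atoms. We know of no earlier sharp tail estimate for (1) on random training sets.

## 3 PFGM++ as an Allocation Rule

### 3.1 The sampler of an infinite training set

Let $N\ge3$, and let $\Pi$ be a Poisson process of unit intensity. We read $j_r$ as an integral against $\Pi-dy$. For $D>1$ this equals the absolutely convergent sum above, because the kernel is odd.

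**Theorem 3.1.** *Let $0<D\le\infty$. Almost surely, for every seed $a\in\mathbb R^N$ there is a unique solution $(x_r(a))_{r>0}$ of (1) tending to $a$ as $r\to\infty$. For almost every $a$, the limit $T(a)=\lim_{r\to0}x_r(a)$ exists and belongs to $\Pi$. Each $y\in\Pi$ receives a set of seeds of volume one.*

*Proof sketch.* At large $r$ the velocity has size $r^{-N/2}$, which is integrable since $N\ge3$. The flow carries $p_\infty\equiv1$ to $p_r$, and $p_r\to\Pi$ as $r\to0$. Appendix A.2 has the full proof.

By stationarity, the law of $T(a)-a$ does not depend on $a$, so we study $T(0)$.

### 3.2 The tail for finite $D$

Define

$$\Lambda_D(R)=\begin{cases}R^{\frac{2N}{N+1}},&N+2D>5,\\[3pt] R^{\frac{2N}{N+1}}(\log R)^{-\frac{N-1}{2N+2}},&N+2D=5,\\[3pt] R^{\frac{N(N+2D-1)}{3N+2D-3}},&N+2D<5.\end{cases}$$

**Theorem 3.2.** *For $N\ge3$ and $0<D<\infty$, there are $c,C>0$ such that, for all large $R$,*

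$$e^{-C\Lambda_D(R)}\le\mathbb P(|T(0)|>R)\le e^{-c\Lambda_D(R)}.$$

*Proof sketch.* Except with probability $e^{-c\Lambda_D}$, the motion is essentially over once $\log(1/r)$ reaches a small multiple of $\Lambda_D$. The electric potential increases along the trajectory. To travel far in the available time, the trajectory must therefore cross a long region of atypical potential or density. Conversely, an empty tube with gradually thinning surroundings carries seeds along its length. Appendices A.3 and A.4 prove the two bounds.

Table 1 compares the exponents. Every $D>0$ gives a lighter tail than gravitational allocation. As $D\to0$, the exponent tends to the gravitational one for $N=3,4$, but not for $N\ge5$. The original PFGM in three dimensions is exactly critical, with $\Lambda_1(R)=R^{3/2}(\log R)^{-1/4}$.

**Table 1.** The exponent $g$ in the distance tail $\exp(-R^{g+o(1)})$.

| | Gravitational | PFGM++, $0<D<\infty$ | Diffusion |
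|---|---|---|---|
| $N=3$ | $1$ | $\min\{\frac{3+3D}{3+D},\frac32\}$ | $3$ |
| $N=4$ | $4/3$ | $\min\{\frac{12+8D}{9+2D},\frac85\}$ | $4$ |
| $N\ge5$ | $N/(N-1)$ | $2N/(N+1)$ | $N$ |

## 4 Diffusion Models as a Singular Limit

Put $\Lambda_\infty(R)=R^N(\log R)^{-(N-1)/2}$.

**Theorem 4.1.** *For $N\ge3$ and $D=\infty$, there are $c,C>0$ such that, for all large $R$,*

$$e^{-C\Lambda_\infty(R)}\le\mathbb P(|T(0)|>R)\le e^{-c\Lambda_\infty(R)}.$$

*Proof sketch.* Gaussian tails end the motion after $O(\log R)$ units of logarithmic time. In that time, a seed within distance $W$ of the data moves $O(W\sqrt{\log R})$. A slowly tapering empty cone attains this bound. Appendix A.5 has the full proof.

**Corollary 4.2.** *Let $T,T'$ be the samplers of two independent training sets, with the same $D\in(0,\infty]$. Then $-\log\mathbb P(|T(0)-T'(0)|>R)\asymp\Lambda_D(R)$ as $R\to\infty$.*

*Proof.* The probability lies between $\mathbb P(|T(0)|>2R)\,\mathbb P(|T'(0)|\le R)$ and $2\,\mathbb P(|T(0)|>R/2)$. ∎

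## 5 Balancing Time and Empty Space

This section is an informal explanation, and the proofs do not rely on it.

An empty tube of length $R$ and radius $W$ has probability $e^{-\Lambda}$, with $\Lambda\approx RW^{N-1}$. Suppose its radius changes by a constant factor along its length. A seed on the axis then slides at speed $W^2/R$ in the time $\log(1/r)$. Crossing the tube takes time $\tau\approx R^2/W^2$.

To stay on the axis that long, the seed must carry noise $e^\tau$ times larger than usual. For finite $D$ this has probability about $e^{-D\tau}$. Balancing $\tau\approx\Lambda$ gives $W\approx R^{1/(N+1)}$, and $D$ affects only the constant. For Gaussian noise the probability is about $\exp(-e^{2\tau})$. The balance becomes $\tau\approx\log\Lambda$, which gives $W\approx R/\sqrt{\log R}$.

When $N+2D\le5$, the force has such a long range that it is cheaper to drive the seed by a slight density gradient far outside the tube. This causes the phase transition.

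## 6 Conclusion and Future Directions

The heavy-tailed kernel of PFGM++ has a cost: for every finite $D$, large displacements caused by the training sample are far more likely than under diffusion. Our results concern exact empirical fields, with $N$ and $D$ fixed and $R\to\infty$. They are compatible with the robustness to network error observed by Xu et al. (2023).

Three questions remain open here: the leading constants, the crossover between the two tails when $D$ grows with $R$, and the effect of replacing the exact field by a trained network.

# Appendix

## A Proofs

Constants $c,C$ depend only on $N,D$, and $R$ is large. For finite $D$, write

$$n=N+D,\qquad k=n-2>1,\qquad d=d_r=(|x-y|^2+r^2)^{1/2},$$

$$V(x,r)=\sum_{y\in\Pi}d^{-n},\qquad F(x,r)=\int(x-y)\,d^{-n}\,(\Pi(dy)-dy).$$

Then $rv=F/V$, and $V$ decreases in $r$.

For $D=\infty$, let $\pi_y\propto e^{-|x-y|^2/2r^2}$ be the posterior on $\Pi$. Write $\mathcal E=\sum\pi_y|x-y|^2$ and $S=-\sum\pi_y\log\pi_y$. Both increase in $r$, since $\partial_r\mathcal E=r^{-3}\operatorname{Var}_\pi(|x-y|^2)=2r^2\partial_rS$.

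### A.1 Preliminary estimates

For a Poisson process of intensity $\lambda\le1$, put $I(f)=\int f\,d(\Pi-\lambda)$. Bernstein's inequality states that

$$\mathbb P(|I(f)|\ge s)\le2\exp\left(-c\min\{s^2/\|f\|_2^2,\ s/\|f\|_\infty\}\right).\tag{2}$$

Suppose $f_\xi$ depends smoothly on $\xi\in[0,1]^{N+1}$, and its $\xi$-derivatives of orders $0$ to $N+1$ have $L^2$ norm at most $A_2$ and supremum at most $A_\infty$. Then, for $t\ge1$,

$$\mathbb P\Big(\sup_\xi|I(f_\xi)|>C(A_2\sqrt t+A_\infty t)\Big)\le e^{-t}.\tag{3}$$

Indeed, (2) bounds the $L^t(\mathbb P)$ norm of each derivative by $C(A_2\sqrt t+A_\infty t)$. Apply $\sup|g|\le\sum_{|\alpha|\le N+1}\int|\partial^\alpha g|$, followed by the inequalities of Minkowski and Markov.

For our kernels, the integrals truncated to growing balls are $L^2$-bounded martingales in every local Sobolev space. The fields are therefore smooth for $r>0$ and can be differentiated under the integral. In particular, $\partial_rp+\nabla\cdot j=0$.

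Let $\mathcal G_H$ be the event that

$$|p_r-1|+|j_r|+r|\nabla p_r|+r|\nabla j_r|\le\tfrac12(H/r)^{5/4}\quad\text{whenever }r\ge H,\ |x|\le r^{N+1}.$$

These events increase with $H$.

**Lemma A.1.** *For large $H$, $\mathbb P(\mathcal G_H^c)\le e^{-cH^N}$. On $\mathcal G_H$ the following hold.*

*(a) If $r\ge H$ and $|x|\le r^{N+1}$, then $|v|+r|\nabla v|\le C(H/r)^{5/4}$.*

*(b) If $r\le H$ and $|x|\le H^{N+1}$, then $r|v|\le CH$. For $D=\infty$, also $S\le C\log H$.*

*(c) If $1\le r\le H$ and a trajectory satisfies $\min(|x_r|,|x_\infty|)\le H^N$, then $|x_r-x_\infty|\le CH\log(2H/r)$.*

*Proof.* For $s=2^iH$, cover the part of the region with $r\in[s,2s]$ by $Cs^{N^2}$ cubes of side $s$. On each, apply (3) with $A_2=Cs^{-N/2}$, $A_\infty=Cs^{-N}$ and $t=cs^N2^{-5i/2}\ge cH^N2^{i/2}$. A union bound gives the probability estimate. Part (a) is immediate.

For (b) with finite $D$, the kernel of $F(x,r)-F(x,H)$ is integrable and odd, so this difference is an ordinary sum. Moreover,

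$$|x-y|\big(1-(d_r/d_H)^n\big)\le\min\Big\{|x-y|,\frac{nH^2}{2|x-y|}\Big\}\le\sqrt n\,H.$$

Hence $|F(x,r)|\le|F(x,H)|+\sqrt n\,HV(x,r)$. Divide by $V(x,r)\ge V(x,H)$ and use (a).

For $D=\infty$, we have $\mathcal E/r^2=N-r\nabla\cdot j/p$ and $S=\mathcal E/2r^2+\log((2\pi)^{N/2}r^Np)$. At $r=H$ these give $\mathcal E\le CH^2$ and $S\le C\log H$. Monotonicity and $r|v|\le\sqrt{\mathcal E}$ finish (b).

Integrating (a) and (b) gives (c). The resulting displacement is too small for the trajectory to leave the region where they apply. ∎

### A.2 Proof of Theorem 3.1

Almost surely, $\mathcal G_H$ holds for all $H$ beyond some $H_0$. Part (b) gives $r|v|\le C(H_0+r+|x|^{1/(N+1)})$ everywhere. Thus the flow maps $\Phi_{r,s}$ from level $r$ to level $s$ are global diffeomorphisms, and $|x_s|=O(s)$ as $s\to\infty$, locally uniformly in the starting point.

By (a), $\Phi_{r,s}$ converges in $C^1_{\rm loc}$ to a map $\Phi_{r,\infty}$. This map is injective by Gronwall's inequality. It is surjective because $x_s=a-\int_s^\infty v(x_t,t)\,dt$ can be solved by contraction for large $s$.

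The continuity equation gives $(p_s\circ\Phi_{r,s})\det\nabla\Phi_{r,s}=p_r$, so $\det\nabla\Phi_{r,\infty}=p_r$. Therefore $a\mapsto x_r(a)$ pushes Lebesgue measure to $p_r$. For any nonnegative field $g$ jointly stationary with $\Pi$, the mass transport principle now gives

$$\mathbb E\,g(x_r(0))=\mathbb E[p_r(0)g(0)].\tag{4}$$

Let $\operatorname{len}(r)=\int_0^r|v(x_s(0),s)|\,ds$ be the length of the trajectory below level $r$.

For finite $D$, put $\gamma=\min(D,1/2)$. At $x=0$, use $d^{-n}\le r^{\gamma-D}|y|^{-N-\gamma}$ on $|y|\le1$ and the $L^2$ isometry on $|y|>1$. This gives $\mathbb E|F(0,r)|\le Cr^{\gamma-D}$ for $r\le1$. Since $j_r$ is a constant multiple of $r^{D-1}F$, (4) yields

$$\mathbb E\operatorname{len}(r)\le Cr^\gamma\qquad(r\le1).\tag{5}$$

For $D=\infty$, (4) and Jensen's inequality give $\mathbb E|v(x_r(0),r)|^t\le\int|z|^t\varphi(z)\,dz$ for $t\ge1$. Hence $\|\operatorname{len}(r)\|_{L^t}\le Cr\sqrt t$, and

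$$\mathbb P(\operatorname{len}(r)>s)\le Ce^{-cs^2/r^2}.\tag{6}$$

In both cases $T$ exists almost everywhere. Since $p_r\to\Pi$ vaguely, Fatou's lemma gives $T_\#\mathrm{Leb}\le\Pi$. Both measures are stationary with intensity one, the first by mass transport. They are therefore equal. ∎

### A.3 Proof of Theorem 3.2: upper bound

Write $\Lambda=\Lambda_D(R)$, and set

$$\beta=2k-N>-1,\quad M(w)=\int_w^Rs^{-\beta}ds,\quad W=(\Lambda/R)^{\frac1{N-1}},\quad u=RW^{1-n}.$$

The three cases in the definition of $\Lambda$ are $\beta>1$, $\beta=1$ and $\beta<1$. In these cases $M(W)$ has order $W^{1-\beta}$, $\log R$ and $R^{1-\beta}$, respectively. Substitution gives, in all three,

$$R^c\le W\le R^{\frac1{N+1}},\quad u^2\asymp W^{N-1}M(W),\quad u\ge W^{2-D},\quad uW^D=R^2/\Lambda.\tag{7}$$

**The potential.** Define $\kappa$ by $\mathbb EV=\kappa r^{-D}$, and put

$$f_{x,r}(y)=\tfrac1k\big(d^{-k}-(|y|^2+R^2)^{-k/2}\big),\qquad U(x,r)=I(f_{x,r})+\kappa\int_r^Ws^{1-D}ds.$$

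Then $\nabla_xU=-F$ and $\partial_rU=-rV$. Since $V$ decreases in $r$,

$$U(x,r)-U(x,w)\le\tfrac12w^2V(x,r)\qquad(r,w>0).\tag{8}$$

In the time $t=\log(W/r)$, the sampler satisfies $\dot x=-F/V$, and hence

$$\dot U=V|\dot x|^2+r^2V\ge V|\dot x|^2.\tag{9}$$

**Atypical regions.** Put $\epsilon=1/(2n)$, $w_i=2^{-\epsilon i}W$ and $u_i=2^{i+1}\kappa u$ for $i\ge0$. By (7), the deterministic term of $U(x,w_i)$ is at most $u_i/4$. Let

$$B_i=\{|x|\le R:\ |I(f_{x,w_i})|\ge u_i/4\}.$$

Let $B_*$ be the union of the grid cubes of side $W$ that meet $\{|x|\le R\}$ and contain fewer than $W^N/2$ points. For a set $B$, let $\operatorname{sh}(B)$ be the Lebesgue measure of $\{|x|:x\in B\}$.

**Lemma A.2.** *Fix $\eta\in(0,1)$. For large $R$, with probability at least $1-Ce^{-\eta\Lambda}$,*

$$\operatorname{sh}(B_*)+\sum_{i\ge0}\operatorname{sh}(B_i)\le C\eta R,$$

*where $C$ does not depend on $\eta$.*

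*Proof.* The cubes are underpopulated independently, each with probability at most $e^{-cW^N}$, and $W^N\gg\log R$. A union bound shows that at most $C\eta R/W$ of them belong to $B_*$, except with probability $e^{-\eta\Lambda}$. This bounds $\operatorname{sh}(B_*)$.

Next, fix $w\le W$ and points $x^1,\dots,x^J$ of norm at most $2R$ whose norms are $w/2$-separated. We claim that $f=\sum_lf_{x^l,w}$ satisfies

$$\|f\|_\infty\le Cw^{-k},\qquad\|f\|_2^2\le CJM(w)/w.\tag{10}$$

The mean value theorem gives $|f_{x,w}|\le Cd_w^{-k}\min(1,R/d_w)$. For $\rho\in\{w,2w,4w,\dots\}$, put $\omega_\rho=\rho^{-k}\min(1,R/\rho)$, and let $\chi_\rho(y)$ count the points $x^l$ within distance $\rho$ of $y$. Then

$$|f|\le C\sum_\rho\omega_\rho\chi_\rho,\qquad\|\chi_\rho\|_\infty\le C\rho/w,\qquad\|\chi_\rho\|_1\le CJ\rho^N.$$

Since $k>1$, the first bound in (10) follows, and

$$\|f\|_2^2\le\frac{CJ}w\sum_{\rho\le\rho'}\omega_\rho\rho^N\omega_{\rho'}\rho'\le\frac{CJ}w\sum_\rho\rho^{1-\beta}\min(1,R/\rho)^2\le\frac{CJM(w)}w.$$

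The last step uses $\beta>-1$.

We now discretize. By (3) with $t=2^iR^2$ and a union bound, outside an event of probability $e^{-\Lambda}$,

$$\sup_{|x|\le2R}|F(x,w_i)|\le(2^iR)^C\quad\text{for all }i.$$

Suppose this holds and $\operatorname{sh}(B_i)>4w_i(J-1)$. A greedy choice gives $J$ points of $B_i$ with $w_i$-separated norms at which $I(f_{x,w_i})$ has the same sign. Round them to a grid of mesh $(2^iR)^{-C'}$, with $C'$ large. The rounded tuple satisfies the hypothesis of (10), and $|I(f)|\ge Ju_i/8$.

There are at most $\exp(CJ(i+\log R))$ such tuples. Also $M(w_i)\le C2^{\epsilon i|\beta|}M(W)$ and $\epsilon(|\beta|+1)\le1$. By (2), (7) and (10), each tuple has probability at most

$$2\exp\big(-cJ\min\{u_i^2w_i/M(w_i),\ u_iw_i^k\}\big)\le2\exp(-cJ2^{i/2}W^N).$$

This absorbs the number of tuples. Take $J=\lceil C\eta\Lambda2^{\epsilon i-i/2}W^{-N}\rceil$. Then $\operatorname{sh}(B_i)\le C\eta R2^{-i/2}$, except with probability $\exp(-\eta\Lambda2^{\epsilon i})$. Sum over $i$. ∎

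**Following the trajectory.** Take $H=\Lambda^{1/N}$ and $r_0=e^{-\eta\Lambda}$. Assume $\mathcal G_H$, the event of Lemma A.2, and $\operatorname{len}(r_0)\le1$. By the two lemmas and (5), these all hold except with probability $Ce^{-c\eta\Lambda}$.

Lemma A.1(c) gives $|x_W(0)|\le R/4$, since $H\le R^{2/3}$. Follow the trajectory from $r=W$ until $r=r_0$ or $|x|=3R/4$. This takes time $\tau\le2\eta\Lambda$. By (9), $U$ increases, so we can split the time into intervals of three types.

- **$U<-u_0$.** Here $I(f_{x,W})=U(x,W)\le U(x,r)<-u_0$, so $x\in B_0$.
- **$|U|\le u_0$.** Outside $B_*$ we have $V\ge cW^{-D}$. By (9), Cauchy–Schwarz and (7), the length travelled outside $B_*$ is at most $C(\tau uW^D)^{1/2}\le C\sqrt\eta\,R$.
- **$u_i<U\le u_{i+1}$.** Outside $B_i$ we have $U(x,w_i)\le u_i/2$, so (8) gives $V\ge u_i/w_i^2$. By (9), the length travelled outside $B_i$ is at most $w_i\sqrt\tau$. These lengths sum to at most $CW\sqrt\tau\le C\sqrt\eta\,R$.

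The set of values taken by $|x|$ therefore has measure at most $C(\eta+\sqrt\eta)R$. Fix $\eta$ so that this is less than $R/2$. The trajectory then never reaches $3R/4$ before level $r_0$, and $|T(0)|\le3R/4+1\le R$. ∎

### A.4 Proof of Theorem 3.2: lower bound

We first need a moment-matching estimate.

**Lemma A.3.** *Fix $q\ge2$. Let $\Pi$ be Poisson on a box $Q$, with intensity $\lambda\in[1/2,1]$ and large integer mass $m$. Let $\xi:Q\to[0,1]^N$ be the affine coordinates. For $0<\delta\le1$, with probability at least $(\delta/m)^{C_q}$,*

$$\Pi(Q)=m\quad\text{and}\quad\Big|\int_Q\xi^\alpha\,d(\Pi-\lambda)\Big|\le\delta\quad(1\le|\alpha|<q).$$

*Proof.* We use two classical facts.

1. If $P$ is a real polynomial of degree less than $q$, with no constant term and coefficient vector $\omega$, then $|\int_{[0,1]^N}e^{iP}|\le C_q|\omega|^{-1/q}$ (Stein and Wainger, 2001, Proposition 2.1).
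2. Suppose i.i.d. vectors have nonsingular covariance, and some power of their characteristic function is integrable. Then their centered, normalized sums eventually have densities, which converge uniformly to the Gaussian density (Bhattacharya and Ranga Rao, 1976, Theorem 19.1).

By the first fact, the second applies to the vector $(\xi^\alpha)_{1\le|\alpha|<q}$ for uniform $\xi$. Let $b$ be its dimension.

The event $\Pi(Q)=m$ has probability at least $c/\sqrt m$. Given it, the points are i.i.d. with density at least $1/2$ in the coordinates $\xi$. We may thus toss a fair coin for each point, drawing it uniformly on heads and from a residual law on tails.

Condition on the coins and on the points with tails. The conditional mean $Y$ of the centered moment vector satisfies $\mathbb E|Y|^2\le C_qm$. With probability at least $1/2$, there are at least $m/4$ heads and $|Y|\le C_q\sqrt m$. The second fact, applied to the uniform points, then gives conditional probability at least $c_q(\delta/\sqrt m)^b$. ∎

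**Step 1: a tube and its mean field.** Keep the parameters of (7), and write $y=(y_1,y')$. Put

$$g(s)=c_0\frac u{M(W)}s^{1-k}\quad(W<s\le R),\qquad g(s)=0\quad(s>R).$$

By (7) and $M(W)\ge cW^{1-\beta}$, a small constant $c_0$ ensures $g\le1$. Let $L=AR$, with $A\ge2$ a constant chosen below. Set $h(y)=0$ for $|y_1|>L$, and otherwise

$$h(y)=\begin{cases}1,&|y'|_\infty\le W,\\ \frac{L+y_1}{4L}\,g(|y'|_\infty),&|y'|_\infty>W.\end{cases}$$

Let $\mathbb P_\lambda$ be the Poisson law with intensity $\lambda=1-h$. Under it, the tube $\{h=1\}$ is empty. By (7),

$$\int h^2\le C\big(RW^{N-1}+Ru^2/M(W)\big)\le C\Lambda.\tag{11}$$

The mean of $F$ under $\mathbb P_\lambda$ is $\bar F=k^{-1}\nabla_x\int h\,d^{-k}dy$. We estimate it on

$$\Omega=\{|x_1|\le R,\ |x'|_\infty\le W/2,\ 0<r\le W\}$$

by moving the derivative onto $h$.

For the first component, a line parallel to $e_1$ with $|y'|_\infty=s\in(W,R]$ contributes

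$$\frac{g(s)}k\Big(\frac1{4L}\int_{-L}^Ld^{-k}dy_1-\frac12d^{-k}\big|_{y_1=L}\Big).$$

The first term in parentheses has order $s^{1-k}/L$, uniformly in $A$. The second is at most $CA^{1-k}s^{1-k}/L$. Fix $A$ so that the second is at most half the first. Integration over $y'$ then gives a positive quantity of order $u/R$. The ends of the tube add $O(W^{N-1}R^{-k})=O((W/R)^{k-1}u/R)$. Thus

$$\bar F_1\asymp u/R=W^{1-n}\quad\text{on }\Omega.\tag{12}$$

For $i\ge2$, the measure $\partial_ih$ is odd in $y_i$ and nonpositive on $\{y_i>0\}$. At $x_i=W/2$, pair each $y$ with its reflection in $\{y_i=0\}$. Every pair contributes a nonpositive amount. Across the wall $y_i=W$ of the tube, $h$ drops by at least $1/2$. Keeping only the part of this wall with $|y_1-x_1|\le W$, and arguing symmetrically at $x_i=-W/2$, gives

$$\pm\bar F_i\le-cW^{1-D}\quad\text{on }\Omega\cap\{x_i=\pm W/2\}.\tag{13}$$

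Finally, $\nabla_x((x-y)d^{-n})$ has integral zero over $y\in\mathbb R^N$. Hence $|\nabla_x\bar F|\le C\int\lambda\,d^{-n}dy\le CW^{-D}$ on $\Omega$. The transverse components vanish on the axis, so

$$|\bar F|\le CW^{-D}\quad\text{on }\Omega\cap\{|x|\le\sqrt N+3\}.\tag{14}$$

**Step 2: suppressing fluctuations.** For each $i\ge0$ with $2^iW<R$, divide the shell $\{2^iW<|y'|_\infty\le2^{i+1}W\}$ into $(N-1)$-cubes of side $\ell=2^iW/\lceil\sqrt W\rceil$. Over each cube, start at $y_1=-2R$ and cut off consecutive boxes of $\lambda$-mass $\lceil\ell^N\rceil$ until passing $y_1=2R$.

Each box has length between $\ell$ and $4\ell$. Its diameter is at most $CW^{-1/2}$ times its distance from $\Omega$. The number of boxes is at most $CRW^{N/2-1}=C\Lambda W^{-N/2}$.

Fix $q$ so large that $R^NW^{-q/2}\to0$. In every box, impose the event of Lemma A.3 with $\delta=W^{-q/2}$. Taylor's formula shows that a box of mass $m$ contributes at most $CmW^{-q/2}W^{1-n}$ to $|F-\bar F|$, uniformly on $\Omega$. The total is $o(W^{1-n})$. Because the point counts are exact, the boxes contribute an amount of order $W^{-D}$ to $V$.

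The region outside the boxes and the tube is at distance at least $R/2$ from $\Omega$. Apply (3) on a bounded number of cubes of side $cR$, and Markov's inequality for $V$. With probability at least $1/2$, this region contributes at most $CR^{-1-\beta/2}$ to $|F-\bar F|$ and at most $CR^{-D}$ to $V$, throughout $\Omega$. The first bound is $o(u/R)$, because (7) and $M(W)\ge cR^{1-\beta}$ give $u^2\ge c\Lambda R^{-\beta}$.

Let $\mathcal A$ be the intersection of these independent events with the event that the tube is empty. On $\mathcal A$, the field $F$ itself satisfies (12)–(14), and $V\asymp W^{-D}$ on $\Omega$. Moreover,

$$\mathbb P_\lambda(\mathcal A)\ge\tfrac12\exp(-C\Lambda W^{-N/2}\log R)\ge e^{-\Lambda}.$$

Since $\mathbb E(d\mathbb P_\lambda/d\mathbb P)^2=\exp\int h^2$, Cauchy–Schwarz and (11) give $\mathbb P(\mathcal A)\ge e^{-C\Lambda}$.

**Step 3: seeds that cross the tube.** Let $\mathcal A'$ be the event that $[0,1]^N$ contains exactly one point $y^0$ and $\Pi\setminus\{y^0\}\in\mathcal A$. It has the same probability as $\mathcal A$. Take $H=K\Lambda^{1/N}$, with $K$ so large that $\mathbb P(\mathcal A'\cap\mathcal G_H)\ge\mathbb P(\mathcal A)/2$, and work on this intersection.

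For a small constant $\eta>0$, start at level $r_0=We^{-\eta\Lambda}$ anywhere in the ball $\Sigma=B(y^0+2e_1,1)$. Run (1) upward in the time $\log(r/r_0)$. If $F^0,V^0$ are the fields without $y^0$, and $d_0$ is the value of $d$ at $y^0$, then

$$\dot x=\frac{F^0+(x-y^0)d_0^{-n}}{V^0+d_0^{-n}}.$$

By (13), the velocity points inward on the lateral faces of $\Omega$, where the added field is only $O(W^{1-n})$. By (12),

$$\dot x_1\ge\min(cW^{1-N},\,x_1-y^0_1)=cW^{1-N},$$

and $\dot x_1\le CW^{1-N}$ once $x_1\ge W$. Level $r=W$ is reached at time $\eta\Lambda=\eta RW^{N-1}$. For small $\eta$, the trajectory therefore stays in $\Omega$ and arrives with $c\eta R\le x_1<R$. By Lemma A.1(c), its seed $a$ is within $o(R)$ of that point.

Now run the same trajectory downward from $r_0$. On the sphere $|x-y^0|=3$, (14) gives $(x-y^0)\cdot F\ge9\cdot10^{-n/2}-CW^{-D}>0$. The trajectory cannot leave the closed ball as $r$ decreases. So $|T(a)-y^0|\le3$ whenever $T(a)$ exists.

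These seeds lie in $B(0,2R)$ and satisfy $|T(a)-a|>cR$. Their volume is $\int_\Sigma p_{r_0}\ge cr_0^D\ge e^{-C\Lambda}$. Stationarity gives

$$|B(0,2R)|\;\mathbb P(|T(0)|>cR)\ge e^{-C\Lambda}.$$

The polynomial factor is absorbed by the exponential. Replacing $R$ by $R/c$ changes $\Lambda$ by a bounded factor. ∎

### A.5 Proof of Theorem 4.1

Set

$$W=\frac R{\sqrt{\log R}},\qquad\Lambda=RW^{N-1},\qquad r_1=\frac W{(\log R)^2},\qquad r_0=\frac W{\sqrt\Lambda}.$$

Then $\tau=\log(r_1/r_0)$ lies between $\log R$ and $\frac N2\log R$. By (6), for every fixed $\theta>0$,

$$\mathbb P(\operatorname{len}(r_0)>\theta R)\le Ce^{-c\theta^2\Lambda\log R}.\tag{15}$$

Let $H=K\Lambda^{1/N}$ for a constant $K\ge1$. On $\mathcal G_H$, Lemma A.1 gives two facts. First, $|x_{r_1}-x_\infty|\le CH\log\log R=o(R)$ if either point lies in $B(0,2R)$. Second, $S\le S_*:=C\log R$ for $|x|\le2R$ and $r\le r_1$.

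The free energy $G=-r^2\log\sum_ye^{-|x-y|^2/2r^2}$ satisfies

$$\nabla G=rv,\qquad r\partial_rG=-2r^2S,\qquad\tfrac12\mathcal E-r^2S=G\le\tfrac12\operatorname{dist}(x,\Pi)^2.\tag{16}$$

**Upper bound.** Take $K=1$, and assume $\mathcal G_H$. Tile space by closed cubes of side $w=\eta W$. By a union bound, except with probability $e^{-\eta^N\Lambda/2}$, at most $\eta R/w$ of the cubes meeting $B(0,R)$ are empty. Their union $B$ then has $\operatorname{sh}(B)\le\sqrt N\eta R$.

Follow $x_r(0)$ from $r_1$ to $r_0$, stopping if it reaches $|x|=R$. In the time $\log(r_1/r)$, (16) shows that $\hat G=G+r^2S_*$ is nonnegative and has derivative at most $-|\dot x|^2$.

Until the trajectory first meets a nonempty cube, $|x|$ changes by at most $\sqrt N\eta R$. At that moment $\hat G\le Nw^2/2+r_1^2S_*\le Nw^2$. By Cauchy–Schwarz, the subsequent length is at most $w\sqrt{N\tau}\le N\eta R$. For a small fixed $\eta$, we obtain $|x_{r_0}(0)|\le R/2$. Now apply (15) with $\theta=1/2$.

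**Lower bound.** Put $\varepsilon=W/(4NR)$, and define

$$\mathcal K=\{|y'|<2W+\varepsilon y_1\},\qquad\Gamma=\{|y_1|\le2R,\ |y'|\le10W\}.$$

Require that $\mathcal K\cap\Gamma$ be empty and that every unit grid cube in $\Gamma\setminus\mathcal K$ be occupied. This has probability at least $e^{-C\Lambda}$. For $K$ large, the same is true after intersecting with $\mathcal G_H$.

Consider $0\le x_1\le R$, $|x'|\le W$ and $r\le r_1$. Let $\rho=\operatorname{dist}(x,\mathcal K^c)$ and $\rho'=\rho/\sqrt{1+\varepsilon^2}$. Both lie in $[W/2,3W]$. For $y\in\Pi$, put $\Delta_y=|x-y|^2-\rho^2\ge0$. The occupied cubes give $\operatorname{dist}(x,\Pi)\le\rho+C$, so (16) yields

$$\sum_y\pi_y\Delta_y\le CW+2r_1^2S_*\le CW^2\varepsilon^6.\tag{17}$$

In the plane with coordinates $(y_1,|y'|)$, the projection of $x$ onto the complement of the cone is $(b,s)=(x_1-\varepsilon\rho',\,|x'|+\rho')$. For $y\notin\mathcal K$, the projection inequality for a half-plane gives

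$$\Delta_y\ge(y_1-b)^2+(|y'|-s)^2+2(|x'||y'|-x'\cdot y').$$

Any other $y\in\Pi$ lies outside $\Gamma$. For such a point $|x-y|\ge3\rho$, and hence $|x-y|+\rho\le2\sqrt{\Delta_y}$. In both cases,

$$|y_1-b|\le2\sqrt{\Delta_y},\qquad x'\cdot y'\ge|x'|\big(s-2\sqrt{\Delta_y}\big)-\Delta_y/2.$$

In the upward time $\log(r/r_0)$, the velocity is $\dot x=x-\sum\pi_yy$. Averaging the last two inequalities and using (17), we get

$$\dot x_1=\varepsilon\rho'+O(W\varepsilon^3)\in[\varepsilon W/4,\,4\varepsilon W],\qquad x'\cdot\dot x'<0\ \text{ when }|x'|=W.$$

A trajectory started in $[0,1]^N$ at level $r_0$ therefore stays in this region until level $r_1$. Its first coordinate increases by an amount between $R/(16N)$ and $R/2$. Its seed $a$ lies in $B(0,2R)$ and satisfies $|a-x_{r_0}(a)|\ge R/(20N)$.

These seeds have volume

$$\int_{[0,1]^N}p_{r_0}\ge(2\pi r_0^2)^{-N/2}e^{-(4W)^2/2r_0^2}\ge e^{-8\Lambda}.$$

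By stationarity, $\mathbb P(|x_{r_0}(0)|\ge R/(20N))\ge e^{-C\Lambda}$. The bound (15) with $\theta=1/(80N)$ is negligible in comparison. Hence $\mathbb P(|T(0)|>R/(40N))\ge e^{-C\Lambda}$, and rescaling $R$ completes the proof. ∎
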